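# Distribution-free rates of prediction for one-dimensional diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the minimax excess quadratic risk of predicting $M(\xi_{T+1})$ from the path $(\xi_t,\ 0\le t\le T)$, when $M$ is a given bounded Borel function and $(\xi_t)$ is only known to be a stationary regular diffusion on an interval. For $T\ge2$ this risk is of order
$$\nu_M\big(\lceil\sqrt T\,\rceil\big)\,\frac{\ln T}{T},$$
where $\nu_M(K)$ is the supremum of the sums of $K$ consecutive squared increments of $M$. Nothing is assumed about mixing rates, moments or smoothness. The rate is $\ln T/T$ for the indicator of a half-line, and it is never worse than $\ln T/\sqrt T$. It is attained by a predictor with no tuning parameter. For a fixed diffusion with strong mixing coefficients $O(1/\ln v)$, the same predictor has the parametric rate $1/T$ when $\xi_T$ is restricted to a compact subinterval of the state space.

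## 1. Introduction

Let $(\xi_t)$ be a real stationary Markov process with unknown law, observed over $[0,T]$, and let $M$ be a bounded Borel function. The best predictor of $\zeta_{T+l}=M(\xi_{T+l})$ is $r(\xi_T)$, where $r(x)=E(M(\xi_l)\mid\xi_0=x)$. A statistical predictor $\tilde\zeta$ is judged by its *risk* $E(\tilde\zeta-r(\xi_T))^2$, the amount by which its mean square error exceeds that of $r(\xi_T)$.

Bosq ([4], Proposition 6.2) obtained the parametric rate $1/T$ for a kernel predictor. He assumes smooth densities, local irregularity conditions of the type introduced by Castellana and Leadbetter [5], and geometric $\varphi$-reverse mixing. The most recent data are left out of the estimator of $r$. The error is counted only when $\xi_T$ falls in a compact interval where the marginal density is bounded below.

We ask what remains when all these conditions are removed. If the paths may jump, there is no uniform rate, even when $M$ is the indicator of a half-line (Proposition 5.2). For continuous paths the answer is very different. Let $\mathcal R_T(M)$ be the minimax risk over *all* stationary regular one-dimensional diffusions, and set
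$$\nu_M(K)=\sup_{z_0<\dots<z_K}\ \sum_{k=1}^K\big(M(z_k)-M(z_{k-1})\big)^2. \tag{1.1}$$
We prove that, for every bounded Borel $M$ and every $n=T/l\ge2$,
$$c\,\nu_M\big(\lceil\sqrt n\,\rceil\big)\frac{\ln n}{n}\ \le\ \mathcal R_T(M)\ \le\ C\,\nu_M\big(\lceil\sqrt n\,\rceil\big)\frac{\ln n}{n}, \tag{1.2}$$
where $c$ and $C$ are positive universal constants. Thus, for a nonconstant $M$ of bounded variation, complete ignorance of the diffusion costs exactly one logarithm over the parametric rate. For a fixed diffusion and a compact set of states, this logarithm disappears under a logarithmic mixing rate.

Inference without mixing conditions has a long history. Yakowitz [17] studied kernel estimators for Markov sequences. Ornstein [15], Algoet [1], and Morvai, Yakowitz and Györfi [14] constructed consistent predictors for stationary ergodic sequences, and Morvai and Weiss [13] treated continuous time. These works do not give rates that are uniform over the processes considered. Averaging over past recurrences of the present state is an idea we take from this literature, in particular from [14]. For inference on ergodic diffusions under conditions on the coefficients, see Kutoyants [12].

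The closest result to (1.2) is due to Han, Jana and Wu [9]. For stationary chains with $k$ states, $3\le k\le c\sqrt n$, and no mixing assumption, they show that the minimax Kullback–Leibler prediction risk is of order $(k^2/n)\ln(n/k^2)$. Our lower bound borrows their use of a trapping state to make the effective sample size random. Their upper bound comes from universal compression and depends on the number of states. Our state space is a continuum, and we rely instead on its order and on the continuity of the paths. We have found no earlier rate which is uniform over the class in (1.2).

Section 2 gives the assumptions and defines the predictor. Three lemmas are stated in Section 3. Section 4 contains the upper bound, Section 5 the lower bounds and Section 6 the parametric rate. All proofs are in Section 7.

## 2. Notation and assumptions

Throughout, $M:\mathbb R\to\mathbb R$ is bounded and Borel, and $c,C$ denote positive universal constants which may change from line to line. We use the following assumptions.

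**A.** $(\xi_t)$ is a regular diffusion on a nondegenerate interval $I\subset\mathbb R$. That is, it is a time-homogeneous strong Markov process with continuous paths and infinite lifetime, which reaches every point of $I$ from every other with positive probability.

**B.** It has an invariant probability $\pi$, and $\xi_0$ has law $\pi$.

**C.** Its strong mixing coefficients
$$\alpha(v)=\sup_{t\ge 0}\ \sup_{F\in\sigma(\xi_u,\,u\le t),\ F'\in\sigma(\xi_u,\,u\ge t+v)}|P(F\cap F')-P(F)P(F')|$$
satisfy $\alpha(v)=O(1/\ln v)$ as $v\to\infty$.

Let $\mathcal P$ be the class of laws satisfying A and B, and let
$$\mathcal R_T(M)=\inf_{\tilde\zeta}\ \sup_{P\in\mathcal P}E\big(\tilde\zeta-r(\xi_T)\big)^2,$$
where $\tilde\zeta$ ranges over measurable functions of $(\xi_t,\ 0\le t\le T)$. Since $\mathcal P$ is invariant under a change of time unit, **we take $l=1$ and $T\ge2$ from now on**.

To define the predictor, set $t_1=T$ and
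$$t_{i+1}=\sup\{t\in[0,t_i-1]:\ \xi_t=\xi_T\},\qquad \sup\emptyset=-\infty.$$
Let $N\ge1$ be the number of indices $i$ with $t_i\ge1$, and put
$$\hat\zeta_{T+1}=\frac1N\sum_{i=1}^N M(\xi_{t_i-1}). \tag{2.1}$$
Note that (2.1) averages the values which *preceded* the visits to the present state. In reversed time the $t_i$ become stopping times, which is why no recent data have to be discarded.

We write $P_x,E_x$ for the process started at $x$, and $P,E$ for the stationary process. Set
$$H_a=\inf\{t\ge0:\xi_t=a\},\qquad D=\inf\{t\ge1:\xi_t=\xi_0\},\qquad \gamma(x)=E_xD.$$

We need the following classical consequences of A and B (see [10] and [3], Chapter II). The diffusion is recurrent, and $\pi$ is its normalized speed measure. The processes $(\xi_{T-t})_{t\le T}$ and $(\xi_t)_{t\le T}$ have the same law. Normalize the continuous increasing scale function $s$ so that the generator is $\frac{d}{d\pi}\frac{d}{ds}$. Then, for $x>a$ and $g\ge0$,
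$$E_x\int_0^{H_a}g(\xi_t)\,dt=\int_{y>a}\big(s(x\wedge y)-s(a)\big)g(y)\,\pi(dy), \tag{2.2}$$
with the symmetric formula for $x<a$. Taking $g=1$ in both gives
$$E_xH_a+E_aH_x=|s(x)-s(a)|. \tag{2.3}$$

*Comments on assumptions.* Under A and B the process need not solve a stochastic differential equation. The law $\pi$ may have atoms, be singular, or have no moments. Assumption C is used only in Section 6. It is far weaker than geometric $\varphi$-reverse mixing, which fails even for the Ornstein–Uhlenbeck process.

## 3. Preliminary results

The first lemma concerns an average whose number of terms depends on the terms themselves.

**Lemma 3.1.** *Let $(Y_i,D_i)$, $i\ge1$, be i.i.d. pairs with $EY_1=0$, $|Y_1|\le b$ and $D_1\ge1$. Let $N=\min\{k:D_1+\dots+D_k>T-1\}$ and $\bar Y=N^{-1}(Y_1+\dots+Y_N)$. Then*
$$E\bar Y^2\le\frac CT\Big\{\ln T\cdot EY_1^2\cdot E(D_1\wedge T)+E\big[Y_1^2(D_1\wedge T)\big]\Big\} \tag{3.1}$$
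*and*
$$E\bar Y^2\le Cb^2\Big\{\frac{ED_1}{T}+\ln T\cdot P(D_1>T/4)\Big\}. \tag{3.2}$$

The second lemma takes the place of mixing conditions. Its constants do not depend on the diffusion.

**Lemma 3.2.** *Assume* A *and* B. *For all $t>0$ and $a,x\in I$, we have $\gamma(a)<\infty$ and*
$$P(D>t)\le 2t^{-1/2}, \tag{3.3}$$
$$\gamma(a)\,P(H_a\le t)\le E_a\big(D\wedge(t+1)\big), \tag{3.4}$$
$$\gamma(x)\le\gamma(a)+|s(x)-s(a)|, \tag{3.5}$$
$$E\big[D\,\mathbb 1_{H_a\le1}\big]\le9,\qquad \int P_y(H_a\le1)\,\gamma(y)\,\pi(dy)\le9. \tag{3.6}$$

Inequality (3.3) follows by splitting a path at its minimum, as in known proofs of Sparre Andersen's theorem (see [7], [2]). Inequality (3.4) is a form of Kac's recurrence formula [11]. The bounds (3.6) say that states near a level $a$ can have long return times only if the process is correspondingly seldom near $a$.

The quantity (1.1) is a quadratic version of Chanturiya's modulus of variation [6]. It enters through the last lemma.

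**Lemma 3.3.** *For every integer $K\ge1$ there is a measure $\mu$ on $\mathbb R$, of total mass at most $2\nu_M(K)$, such that*
$$\big(M(y)-M(x)\big)^2\le\frac{2\nu_M(K)}{K}+\mu([x,y]),\qquad x\le y. \tag{3.7}$$

## 4. Prediction without mixing

**Proposition 4.1.** *If* A *and* B *hold, the predictor* (2.1) *satisfies, for all $T\ge2$,*
$$E\big(\hat\zeta_{T+1}-r(\xi_T)\big)^2\le C\,\nu_M\big(\lceil\sqrt T\,\rceil\big)\frac{\ln T}{T}. \tag{4.1}$$

If $M$ has finite quadratic variation in Wiener's sense, that is, if $\nu_M$ is bounded, the risk is $O(\ln T/T)$ uniformly over $\mathcal P$. This covers indicators of intervals, all functions of bounded variation, and compactly supported Hölder functions of order $1/2$.

If $M$ has finite $p$-variation with $p>2$, Hölder's inequality gives $\nu_M(K)=O(K^{1-2/p})$, and the risk is $O(T^{-1/2-1/p}\ln T)$. In all cases $\nu_M(K)\le4K\|M\|_\infty^2$, so that
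$$\sup_{P\in\mathcal P}E\big(\hat\zeta_{T+1}-r(\xi_T)\big)^2\le C\|M\|_\infty^2\frac{\ln T}{\sqrt T}.$$

The points $\xi_{t_i-1}$ do not depend on $M$. Their empirical distribution is therefore a single forecast of the law of $\xi_{T+1}$ which attains each of these rates.

## 5. Lower bounds

The order of (4.1) cannot be improved for any $M$ or any $T$.

**Proposition 5.1.** (i) *For every bounded Borel $M$ and all $T\ge2$,*
$$\mathcal R_T(M)\ge c\,\nu_M\big(\lceil\sqrt T\,\rceil\big)\frac{\ln T}{T}. \tag{5.1}$$

(ii) *If $M$ is also continuous,* (5.1) *remains true when $\mathcal P$ is restricted to stationary solutions of stochastic differential equations on compact intervals, with reflection at the ends, smooth coefficients and a strictly positive diffusion coefficient.*

Propositions 4.1 and 5.1 give (1.2). For nonconstant $M$, the rate $1/T$ is thus never attainable uniformly over $\mathcal P$, and the rate $\ln T/T$ is attainable if and only if $\nu_M$ is bounded. For $M(x)=\sin x$ we have $\nu_M(K)=4K$, and the minimax rate is exactly $\ln T/\sqrt T$.

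The next elementary example shows that reversibility alone gives no rate.

**Proposition 5.2.** *Let $M=\mathbb 1_{(0,\infty)}$, and replace $\mathcal P$ by the class of stationary, irreducible, reversible continuous time Markov chains on finite subsets of $\mathbb R$. Then the minimax risk is at least $10^{-4}$ for every $T$.*

## 6. The parametric rate

We now fix the process and, as in [4], count the error only when $\xi_T$ lies in a compact interval.

**Proposition 6.1.** *Assume* A *and* B, *and let $\Delta\subset I$ be a compact interval. Then*
$$E\Big[\big(\hat\zeta_{T+1}-r(\xi_T)\big)^2\mathbb 1_{\xi_T\in\Delta}\Big]=o\Big(\frac{\ln T}{T}\Big).$$
*If* C *also holds, the left-hand side is $O(1/T)$.*

For diffusions and bounded $M$, the rate in Proposition 6.2 of [4] is therefore reached by (2.1) under logarithmic strong mixing. No density or smoothness assumption is required.

## 7. Proofs

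**Proof of Lemma 3.1.** Put $u=T-1\ge T/2$ and $S_k^*=\max_{j\le k}|Y_1+\dots+Y_j|$. Since $N\le T$,
$$E\bar Y^2\le\sum_k\frac4{k^2}E\big[(S_k^*)^2\,\mathbb 1_{N\le k}\big], \tag{7.1}$$
where $k$ runs over the powers $1,2,4,\dots$ smaller than $2T$. The $k$th term bounds the contribution of $\{k/2<N\le k\}$, and there are at most $C\ln T$ terms.

We have $\mathbb 1_{N\le k}\le u^{-1}\sum_{i\le k}(D_i\wedge T)$. Replacing $Y_i$ by $0$ changes $S_k^*$ by at most $|Y_i|$. The modified maximum is independent of $(Y_i,D_i)$, and by Doob's inequality its second moment is at most $4kEY_1^2$. Hence
$$E\big[(S_k^*)^2(D_i\wedge T)\big]\le8k\,EY_1^2\,E(D_1\wedge T)+2E\big[Y_1^2(D_1\wedge T)\big].$$
The $k$th term of (7.1) is therefore at most
$$\frac{32}{u}EY_1^2\,E(D_1\wedge T)+\frac{8}{ku}E\big[Y_1^2(D_1\wedge T)\big],$$
and summation gives (3.1).

For (3.2) we may assume $m=ED_1<\infty$. If $N\le k$ and $D_1,\dots,D_k\le u/2$, then $\Sigma=\sum_{i\le k}D_i$ exceeds $u$, and $\sum_{i\ne j}D_iD_j\ge\Sigma(\Sigma-u/2)\ge u^2/2$. Thus
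$$\mathbb 1_{N\le k}\le\sum_{i\le k}\mathbb 1_{D_i>u/2}+\frac2{u^2}\sum_{i,j\le k,\ i\ne j}D_iD_j.$$
Deleting one or two terms as above shows that $E[(S_k^*)^2\mid D_i,D_j]\le16kb^2$. So the $k$th term of (7.1) is at most
$$64b^2\big\{P(D_1>u/2)+2km^2/u^2\big\}.$$
By Doob's inequality it is also at most $16b^2/k$. Using the first bound for $k\le u/m$ and the second for $k>u/m$ gives (3.2). □

**Proof of Lemma 3.2.** (i) Let $p_j(x)=P_x(\xi_1>x,\dots,\xi_j>x)$, with $p_0=1$. For $0\le k\le n$, consider the event that $\xi_k$ is strictly smaller than every other $\xi_j$, $j\in\{0,\dots,n\}$. These $n+1$ events are disjoint. By the Markov property and reversibility, the $k$th has probability
$$\int p_k\,p_{n-k}\,d\pi\ge\int p_n^2\,d\pi\ge\Big(\int p_n\,d\pi\Big)^2.$$
Hence $P(\xi_1>\xi_0,\dots,\xi_n>\xi_0)\le(n+1)^{-1/2}$, and the same holds with $<$ in place of $>$. If $t\ge1$ and $D>t$, the path stays strictly on one side of $\xi_0$ during $[1,t]$, by continuity. Taking $n=\lfloor t\rfloor$ proves (3.3), which is trivial for $t<1$.

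(ii) Let $\tau_1=H_a$ and $\tau_{i+1}=\inf\{v\ge\tau_i+1:\xi_v=a\}$. The increments $\tau_{i+1}-\tau_i$ are i.i.d., with the law of $D$ under $P_a$.

Call $v$ *marked* if the path visits $a$ during $[v,v+t]$. There is no visit during $[\tau_i+1,\tau_{i+1})$, so the marked part of $[\tau_i,\tau_{i+1})$ has length at most $(\tau_{i+1}-\tau_i)\wedge(t+1)$. By the law of large numbers, the marked fraction of $[0,w]$ has, as $w\to\infty$, an upper limit at most
$$E_a\big(D\wedge(t+1)\big)/\gamma(a),$$
which is read as $0$ if $\gamma(a)=\infty$. By stationarity this fraction has expectation $P(H_a\le t)$. Fatou's lemma for bounded variables shows that $P(H_a\le t)$ is at most the displayed ratio. Since $H_a$ is finite a.s., we get $\gamma(a)<\infty$ and (3.4).

(iii) Starting from $x$, wait for the first visit to $a$, then for the first visit to $a$ at least one time unit later, and then for a visit to $x$. This gives $D\le H_a+D'+H'$, where $(D',H')$ is independent of $H_a$, $E_xD'=\gamma(a)$ and $E_xH'=E_aH_x$. Now (2.3) yields (3.5). It also shows that both quantities in (3.6) are at most
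$$\int P_y(H_a\le1)\big\{1+\gamma(a)+|s(y)-s(a)|\big\}\,\pi(dy). \tag{7.2}$$
By (3.4) with $t=1$, the first two terms in the braces contribute at most $1+2$.

For the third term, set $h(y)=E_ye^{-H_a}$. The identity $1-e^{-H_a}=\int_0^{H_a}e^{-(H_a-t)}dt$, the Markov property and (2.2) give, for $x>a$,
$$1\ge1-h(x)=E_x\int_0^{H_a}h(\xi_t)\,dt=\int_{y>a}\big(s(x\wedge y)-s(a)\big)h(y)\,\pi(dy).$$
Let $x$ increase to the right end of $I$, and argue symmetrically to the left of $a$. We obtain
$$\int|s(y)-s(a)|\,h(y)\,\pi(dy)\le2.$$
Since $P_y(H_a\le1)\le e\,h(y)$, the integral (7.2) is at most $3+2e<9$. □

**Proof of Lemma 3.3.** The sequence $\nu_M$ is nondecreasing and subadditive. Any $K$ or fewer nonoverlapping intervals belong to a chain of at most $2K$ consecutive intervals. The sum of the squared increments of $M$ over them is therefore at most $2\nu_M(K)$.

Put $\eta=2\nu_M(K)/K$ and
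$$w(x)=\sup\sum_i\Big[\big(M(x_i)-M(x_{i-1})\big)^2-\eta\Big]_+,$$
the supremum being over finite chains $x_0<\dots<x_j\le x$. By the preceding remark, fewer than $K$ terms of such a sum are positive. The same remark then gives $0\le w\le2\nu_M(K)$.

Appending $x$ and $y>x$ to a chain shows that
$$w(y)-w(x)\ge\big[(M(y)-M(x))^2-\eta\big]_+.$$
The Stieltjes measure $\mu$ of $w$ satisfies $\mu([x,y])=w(y+)-w(x-)\ge w(y)-w(x)$, whence (3.7). □

**Proof of Proposition 4.1.** Reverse time and condition on $\xi_T=x$. The reversed path is the same diffusion started at $x$, which we continue beyond time $T$. The times $T-t_i$ become
$$\tau_1=0,\qquad\tau_{i+1}=\inf\{t\ge\tau_i+1:\xi_t=x\}.$$
By the strong Markov property, the pairs
$$Y_i=M(\xi_{\tau_i+1})-r(x),\qquad D_i=\tau_{i+1}-\tau_i$$
are i.i.d. under $P_x$, with $E_xY_1=0$ and $D_1=D$. The number of $i$ with $\tau_i\le T-1$ is the $N$ of Lemma 3.1. Consequently
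$$E\Big[\big(\hat\zeta_{T+1}-r(\xi_T)\big)^2\ \Big|\ \xi_T=x\Big]=E_x\bar Y^2\qquad\text{for $\pi$-almost all }x. \tag{7.3}$$

Let $U=(M(\xi_1)-M(\xi_0))^2$. Then $E_xY_1^2\le E_xU$ and $Y_1^2\le2U+2E_xU$. By (3.1), the risk is at most
$$\frac{C\ln T}{T}\Big\{\int E_xU\cdot E_x(D\wedge T)\,\pi(dx)+E\big[U(D\wedge T)\big]\Big\}. \tag{7.4}$$

Apply Lemma 3.3 with $K=\lceil\sqrt T\,\rceil$. By time $1$ the path has visited every point between $\xi_0$ and $\xi_1$, so
$$U\le\frac{2\nu_M(K)}K+\int_I\mathbb 1_{H_a\le1}\,\mu(da).$$
By (3.3), $E(D\wedge T)\le4\sqrt T$. Together with (3.6) and Fubini's theorem, this bounds each of the two terms in the braces of (7.4) by
$$\frac{2\nu_M(K)}K\cdot4\sqrt T+9\mu(\mathbb R)\le26\,\nu_M(K).\qquad\square$$

**Proof of Proposition 5.1.** We use two classical facts about a reflecting diffusion on a compact interval, with scale $s$ and with local times $L_t^z$ taken relative to its speed measure (see [10], [3] and [16]).

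(a) Changing time by the inverse of $\int L_t^z\,\mathfrak m(dz)$ preserves the scale and makes $\mathfrak m$ the speed measure. If $\mathfrak m$ has finite support, the result is a birth and death chain. It jumps from an atom $z$ to a neighboring atom $z'$ at rate $1/(\mathfrak m\{z\}\,|s(z')-s(z)|)$.

(b) The excursions above and below an interior point $k$, indexed by $L^k$, form independent Poisson point processes. The law of each depends only on the scale increments and the speed measure on its own side. Excursions reaching $z$ arrive at rate $1/|s(z)-s(k)|$, and each accumulates at $z$ an exponential local time with mean $|s(z)-s(k)|$. The lower excursions, put end to end, form the diffusion reflected at $k$.

*Step 1: a family of diffusions.* Let $K=\lceil\sqrt T\,\rceil\ge2$ and $\nu=\nu_M(K)$, which we may suppose positive. Choose $z_0<\dots<z_{K+1}$ so that the increments $d_k=M(z_k)-M(z_{k-1})$ satisfy
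$$\sum_{k=1}^Kd_k^2\ge\frac\nu2,\qquad\sum_{k=1}^{K+1}d_k^2\le2\nu. \tag{7.5}$$
The second inequality is automatic. After a smooth increasing change of the space variable, we may assume that $z_k=k$ for $k\le K$ and that $z_{K+1}=2K$. Put $\mathcal S=\{z_0,\dots,z_{K+1}\}$.

Fix once and for all a smooth nonzero $G:\mathbb R\to[0,1]$ with compact support in $(-1,0)$. For $\theta\in[0,1]^K$ put $V_\theta(z)=\sum_{k=1}^K\theta_kG(z-k)$. Let $Z$ solve
$$dZ_t=V_\theta'(Z_t)\,dt+\sqrt2\,dW_t$$
on $[0,2K]$, with reflection at both ends. Its scale is $ds_\theta=e^{-V_\theta}dz$ and its speed measure is $m_\theta=e^{V_\theta}dz$. Write $P_{k,\theta},E_{k,\theta}$ when $Z_0=k$. Since $V_\theta$ vanishes near $\mathcal S$, the local times at points of $\mathcal S$ are functionals of the path which do not involve $\theta$.

Let $\varepsilon=1/100$. Let $\mathfrak m$ give mass $1/\varepsilon$ to each of $0,\dots,K$ and mass $K/\varepsilon$ to $2K$. For $\delta\ge0$ set
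$$A_t^\delta=\delta t+\int L_t^z\,\mathfrak m(dz),$$
and let $\xi^\delta$ be $Z$ time-changed by the inverse of $A^\delta$.

For $\delta>0$, $\xi^\delta$ is a regular diffusion with finite speed measure $\delta m_\theta+\mathfrak m$, so its stationary version belongs to $\mathcal P$. As $\delta\to0$, its invariant law $\pi_\theta^\delta$ satisfies, uniformly in $\theta$,
$$\pi_\theta^\delta\{k\}\to\frac1{2K+1}>\frac1{3K}\quad(0\le k\le K),\qquad\pi_\theta^\delta(\mathcal S^c)\to0. \tag{7.6}$$

By (a), $\xi^0$ is a birth and death chain on $\mathcal S$. For $1\le k\le K$, it jumps between $k-1$ and $k$ at rate $\varepsilon q(\theta_k)$ in both directions, where
$$q(\vartheta)=\Big(\int_{-1}^0e^{-\vartheta G}\Big)^{-1}\in[1,e],\qquad q'(\vartheta)\ge c_0:=e^{-1}\int G>0.$$
It jumps from $K$ to $2K$ at rate $\varepsilon/K$, and back at rate $\varepsilon/K^2$.

Put $r_\theta^\delta(k)=E_{k,\theta}M(\xi_1^\delta)$. We claim that
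$$r_\theta^\delta(k)\to r_\theta^0(k)\qquad\text{as }\delta\to0. \tag{7.7}$$
When $A^0$ first reaches $1$, $Z$ is in $\mathcal S$, so by the strong Markov property $A^0$ increases immediately afterwards. The inverse of $A^0$ is thus a.s. continuous at $1$, and $\xi_1^\delta\to\xi_1^0\in\mathcal S$ a.s. Moreover, invariance of $\pi_\theta^\delta$ and (7.6) give
$$P_{k,\theta}(\xi_1^\delta\notin\mathcal S)\le\pi_\theta^\delta(\mathcal S^c)/\pi_\theta^\delta\{k\}\to0.$$
As $\mathcal S$ is finite, $P_{k,\theta}(\xi_1^\delta\ne\xi_1^0)\to0$, and (7.7) follows.

*Step 2: reduction to excursions.* Fix $k\in\{1,\dots,K\}$ and start $Z$ at $k$. Let $\mathcal E^+$ and $\mathcal E^-$ be its processes of excursions above and below $k$. Let $\Lambda$ be the local time index of the first upper excursion during which $L^{2K}$ increases by at least $K$.

We have $R:=s_\theta(2K)-s_\theta(k)\in[K,2K]$. By (b), $\Lambda$ is exponential with rate $R^{-1}e^{-K/R}\in[(2eK)^{-1},K^{-1}]$. Hence
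$$E_{k,\theta}\frac1{1+\Lambda}\ge\frac1{2e^2K}\int_0^K\frac{dv}{1+v}=\frac{\ln(1+K)}{2e^2K}. \tag{7.8}$$

During that excursion $A^0$ increases by at least $K^2/\varepsilon>T$. Since $A^\delta\ge A^0$, the path $(\xi_t^\delta)_{t\le T}$ is a function, not involving $\theta$, of
$$\mathcal X_k=\big(\mathcal E^+,\ \mathcal E^-\text{ up to index }\Lambda\big).$$

Let $\Pi$ be the prior under which the $\theta_j$ are independent with density $\lambda(\vartheta)=30\vartheta^2(1-\vartheta)^2$. Set
$$B_k=\inf_\Psi\int E_{k,\theta}\big(\Psi-r_\theta^0(k)\big)^2\,\Pi(d\theta),$$
where $\Psi$ ranges over possibly randomized functions of $\mathcal X_k$.

Any predictor can be truncated at $\pm\|M\|_\infty$ without increasing its risk, and can be written as a function $\Phi$ of the reversed path. By reversibility and (7.6), its maximal risk over $\mathcal P$ is, for small $\delta$, at least
$$\frac1{3K}\sum_{k=1}^K\int E_{k,\theta}\Big(\Phi\big((\xi_t^\delta)_{t\le T}\big)-r_\theta^\delta(k)\Big)^2\,\Pi(d\theta).$$
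Replacing $r_\theta^\delta(k)$ by $r_\theta^0(k)$ changes each integrand by at most $4\|M\|_\infty|r_\theta^\delta(k)-r_\theta^0(k)|$. Letting $\delta\to0$ and using (7.7), we get
$$\mathcal R_T(M)\ge\frac1{3K}\sum_{k=1}^KB_k. \tag{7.9}$$

*Step 3: dependence of $r_\theta^0(k)$ on $\theta_k$.* Let $Q$ be the generator of $\xi^0$, and let $p_t=e^{tQ}$. For a function $v$ on $\mathcal S$, put $(\nabla v)_j=v(z_j)-v(z_{j-1})$, $1\le j\le K+1$.

All jump rates are at most $e\varepsilon$. Therefore $\nabla Qv=\tilde Q\nabla v$, where $\tilde Q$ is tridiagonal with entries of modulus at most $6\varepsilon$. In particular $\nabla p_tM=e^{t\tilde Q}d$.

Let $\Gamma$ be the matrix with entries $6$ on its three central diagonals and $0$ elsewhere. Its Euclidean operator norm is at most $18$. Expanding the exponential gives, coordinatewise,
$$|\nabla p_tM-d|\le\rho:=(e^{\varepsilon\Gamma}-\mathrm{Id})\,|d|,\qquad0\le t\le1. \tag{7.10}$$
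The vector $\rho$ does not depend on $\theta$. By (7.5), $\|\rho\|_2\le(e^{0.18}-1)\sqrt{2\nu}\le\frac12\sqrt{\nu/2}$. The triangle inequality and (7.5) then give
$$\sum_{k=1}^K\big(|d_k|-\rho_k\big)_+^2\ge\frac\nu8. \tag{7.11}$$

Next, $(\partial Q/\partial\theta_k)v=\varepsilon q'(\theta_k)(\nabla v)_k(\mathbb 1_{\{k-1\}}-\mathbb 1_{\{k\}})$. Duhamel's formula yields
$$\frac{\partial r_\theta^0(k)}{\partial\theta_k}=-\varepsilon q'(\theta_k)\int_0^1\big[p_{1-t}(k,k)-p_{1-t}(k,k-1)\big](\nabla p_tM)_k\,dt.$$
The chain makes no jump in one time unit with probability at least $3/4$, so the bracket is at least $1/2$. Suppose $|d_k|>\rho_k$. By (7.10), the derivative then has constant sign on $[0,1]^K$, and its modulus is at least
$$a_k:=\tfrac12\varepsilon c_0\big(|d_k|-\rho_k\big)_+.$$
By (7.11), $\sum_{k=1}^Ka_k^2\ge c\nu$.

*Step 4: the information on $\theta_k$.* We use the van Trees inequality [8] in the following form. Suppose that a likelihood is absolutely continuous in $\vartheta\in[0,1]$, with centered score and Fisher information at most $J$. Then, for every estimator $\Psi$ and every $C^1$ function $\psi$,
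$$\int E_\vartheta\big(\Psi-\psi(\vartheta)\big)^2\lambda(\vartheta)\,d\vartheta\ge\frac{\big(\int\psi'\lambda\big)^2}{J+\int\lambda'^2/\lambda}. \tag{7.12}$$
For our prior, $\int\lambda'^2/\lambda=40$.

Fix the $\theta_j$ with $j\ne k$, and write $\vartheta=\theta_k$. This parameter affects $V_\theta$ only inside $(k-1,k)$. By (b), the law of $\mathcal E^+$ does not depend on $\vartheta$, and $\mathcal E^+$ is independent of $\mathcal E^-$.

Condition on $\mathcal E^+$, which fixes $\Lambda$. The remaining observation is the diffusion $Z^-$ reflected in $[0,k]$, run until the finite time $\sigma$ at which its local time at $k$ reaches $\Lambda$. By Girsanov's theorem, the log-likelihood is quadratic in $\vartheta$, with score $2^{-1/2}\int_0^\sigma G'(Z_t^--k)\,dW_t^-$, where $W^-$ is the Brownian motion driving $Z^-$. By (b), the expected local time of $Z^-$ at time $\sigma$ equals $\Lambda$ at every point. So the score is centered, and the Fisher information is
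$$\frac\Lambda2\int G'^2e^{\vartheta G}\le C\Lambda.$$

By (7.12) and Step 3, the conditional Bayes risk for estimating $r_\theta^0(k)$ is at least $a_k^2/(40+C\Lambda)$. Integrate over $\mathcal E^+$ using (7.8), and then over the other $\theta_j$. This gives
$$B_k\ge c\,a_k^2\,\frac{\ln(1+K)}K.$$
Now (7.9) yields $\mathcal R_T(M)\ge c\nu\ln(1+K)/K^2$. Since $\sqrt T\le K\le2\sqrt T$, part (i) is proved.

*Step 5: smooth coefficients.* Let $M$ be continuous. It suffices to prove (7.9) for the restricted class. Choose smooth functions $g_\delta>0$ on $[0,2K]$ such that $g_\delta(z)\,dz\to\mathfrak m$ weakly, and now take
$$A_t^\delta=\int_0^tg_\delta(Z_v)\,dv.$$
The time-changed process $\xi^\delta$ has generator $g_\delta^{-1}(\partial_z^2+V_\theta'\partial_z)$, so it belongs to the restricted class.

Take disjoint open intervals $J_k\ni k$ on which every $V_\theta$ vanishes. For small $\delta$ and all $\theta$, the invariant law gives $J_k$ mass at least $1/(3K)$. Its conditional law on $J_k$ does not depend on $\theta$ and concentrates at $k$ as $\delta\to0$.

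Start $Z$ from this conditional law. With probability tending to one, $Z$ hits $k$ before leaving $J_k$. The maximal local time accumulated until then tends to $0$ in probability, and hence so does the increment of $A^\delta$. This initial piece, stopped at $k$ or at the exit from $J_k$, has a law free of $\theta$. It acts only as a randomization.

Construct $A^0$, $\xi^0$ and $\mathcal X_k$ from the path after its first visit to $k$. Along that path $A_t^\delta\to A_t^0$ for every $t$, by continuity of $z\mapsto L_t^z$. This has two consequences. First, with probability tending to one, $(\xi_t^\delta)_{t\le T}$ is determined by the initial piece and $\mathcal X_k$. Second, $\xi_1^\delta\to\xi_1^0$ in probability, so that
$$E\big|r_\theta^\delta(\xi_0^\delta)-r_\theta^0(k)\big|\le E\big|M(\xi_1^\delta)-M(\xi_1^0)\big|\to0.$$
All losses are bounded, so the passage to the limit in Step 2 again gives (7.9). □

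**Proof of Proposition 5.2.** Take an integer $n\ge2T$ and $\omega\in\{1/4,1\}^n$. Consider the chain on $\{0,\dots,n\}$ which jumps from $i\ge1$ to $0$ at rate $\omega_i$, and from $0$ to $i$ at rate $\omega_i/n$. It is reversible, with $\pi\{i\}=1/(2n)$ for $i\ge1$.

The probability $1-r(i)=P_i(\xi_1=0)$ is at most $1/4$ if $\omega_i=1/4$. It is at least $\int_0^1e^{-t}e^{-(1-t)}dt=1/e$ if $\omega_i=1$. Changing $\omega_i$ therefore changes $r(i)$ by more than $1/10$.

Start two chains at $i$, with parameters differing only in $\omega_i$. Their first jump times can be made equal with probability at least $1/4$. They can then be kept together until one of them jumps to $i$, which happens at rate at most $1/n$. So they agree on $[0,T]$ with probability at least $1/8$.

For any function of the path, the average of its two mean square errors in estimating $r(i)$ is thus at least $\frac18\cdot\frac14\cdot10^{-2}$. Reverse time, average over $\omega$, and sum over $i$ with weights $1/(2n)$. The minimax risk is at least $1/6400$. □

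**Proof of Proposition 6.1.** Write $\Delta=[a,b]$. By (3.5), $\bar\gamma=\sup_\Delta\gamma$ is finite. By (7.3) and (3.2), the restricted risk is at most
$$C\|M\|_\infty^2\Big\{\frac{\bar\gamma}T+\ln T\,\sup_{x\in\Delta}P_x(D>T/4)\Big\}. \tag{7.13}$$
Subtracting both sides of (3.4), written at $x$, from $\gamma(x)$ gives
$$\gamma(x)P(H_x>t)\ge E_x(D-t-1)_+\ge t\,P_x(D>2t+1).$$
Put $y_1(t)=P(\xi_v>a\text{ for all }v\le t)$ and $y_2(t)=P(\xi_v<b\text{ for all }v\le t)$. For $x\in\Delta$, continuity of the paths gives $P(H_x>t)\le y_1(t)+y_2(t)$. Hence
$$\sup_{x\in\Delta}P_x(D>2t+1)\le\frac{\bar\gamma}{t}\big(y_1(t)+y_2(t)\big). \tag{7.14}$$
By recurrence, $y_1$ and $y_2$ decrease to $0$. With (7.13), this proves the first assertion.

Now assume C. Considering only the time intervals $[0,t]$ and $[2t,3t]$, we obtain
$$y_i(3t)\le y_i(t)^2+\alpha(t),\qquad i=1,2.$$
For large $j$ it follows that $y_i(3^{j+1})\le\frac12y_i(3^j)+O(1/j)$, and so $y_i(3^j)=O(1/j)$. By monotonicity, $y_i(t)=O(1/\ln t)$. Then (7.14) shows that (7.13) is $O(1/T)$. □
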